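\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\ow}{\bar w}
\newcommand{\ol}{\bar\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\spn}{span}

\title[Generic optimality conditions for $C^{1,1}$ problems]{Generic optimality conditions for $C^{1,1}$ optimization problems beyond Sard's theorem}
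\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The genericity theorem of Spingarn and Rockafellar asks for constraints of class $C^n$ in $n$ variables. We show that it remains true for $C^{1,1}$ data, although Sard's theorem does not. Consider a problem with any number of inequality constraints, or with a constraint given by an arbitrary solid convex set, and with at most one equality constraint. For almost every tilt of the objective and almost every right-hand side, each local solution satisfies constraint nondegeneracy, strict complementarity, and the second-order sufficient condition with an ordinary Hessian of the Lagrangian. For $p\ge2$ equality constraints, the exact order of smoothness required of them is $(n-p+2)/2$. Hence the conclusion holds for all $C^{1,1}$ data if and only if $p\le1$ or $n\le p+2$. For inequality-constrained $C^{1,1}$ multiobjective problems, linear independence of the active gradients at all local weak efficient solutions is generic with two objectives, but not with three or more.
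\end{abstract}

\maketitle

\section{Introduction}

Second-order optimality conditions for problems whose data have locally Lipschitz gradients go back to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}, who worked with generalized Hessian matrices. Conditions in terms of the limiting second-order subdifferential were later found by Chieu, Lee and Yen \cite{CLY} and by Feng and Li \cite{FL}. An and Tuyen \cite{AT} applied this construction to the Lagrangian of a problem with inequality and equality constraints, and also treated multiobjective problems. See \cite{HJT} for a recent continuation.

The results of \cite{AT} have two features that are common to the whole theory. First, the necessary conditions assume the metric subregularity constraint qualification (MSCQ) at the unknown solution. Second, they assert an inequality for \emph{some} second-order subgradient, while the sufficient conditions require it for \emph{all} of them. One would like to know whether a typical $C^{1,1}$ problem satisfies the qualification at its solutions, and whether some second-order condition characterizes these solutions exactly.

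For smooth problems, the answer is the theorem of Spingarn and Rockafellar \cite{SR}; see \cite{JHHZ} for a recent discussion. Let the objective be $C^2$ and the constraints be $C^n$ on $\R^n$. Then, for almost all linear perturbations of the objective and constant perturbations of the constraints, every local solution satisfies the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition. The high smoothness comes from Sard's theorem. Later results trade it for semialgebraicity \cite{BDL,DIL,LP} or for convexity and related properties \cite{DL,PT,Roc}. For inequality constraints, Clarke \cite{Cl76} proved that almost all right-hand sides give calm problems. This yields multipliers, but neither a constraint qualification nor second-order information. For general $C^{1,1}$ functions Sard's theorem is false, by constructions going back to Whitney \cite{Wh}. Indeed, the MSCQ can fail on a whole interval of sublevel sets of a $C^2$ function.

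We prove that local solutions nevertheless avoid the degenerate points, and we determine exactly how far this principle extends. Let $p$ be the number of equality constraints.
\begin{enumerate}[(a)]
\item If $p\le1$, the conclusions of \cite{SR} hold for $C^{1,1}$ data in every dimension (Theorem~\ref{main}). The data are twice differentiable at all stationary points, and the classical second-order condition is both necessary and sufficient. The inequalities may be replaced by a constraint $g(x)-b\in K$, where $K$ is any closed convex set with nonempty interior. This covers nonlinear semidefinite and second-order cone programs.
\item If $p\ge2$, the same is true provided that the equality constraints are of class $C^{k,\alpha}$ with $k+\alpha\ge(n-p+2)/2$. Sard's theorem would need $k+\alpha\ge n-p+1$. Below our threshold, even Lagrange multipliers can fail to exist for almost every perturbation (Theorem~\ref{sharp}).
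\item For $C^{1,1}$ problems with inequality constraints and two objectives, the LICQ holds generically at all local weak efficient solutions (Theorem~\ref{two}). With three or more objectives, not even the MSCQ does (Theorem~\ref{three}).
\end{enumerate}
To our knowledge, these statements are new for $C^2$ data as well.

The usual proof obtains the LICQ first and multipliers afterwards. We reverse this order. Multipliers come from Clarke's argument, together with a connectedness lemma that turns one equality into an inequality. The LICQ is then read off from the area formula for the Kojima--Robinson form \cite{Ko,Rob} of the optimality system. Lipschitz parametrizations serve a similar purpose in \cite{DL,Roc}, and a rank-one hypothesis plays a comparable role in Rifford's work \cite{Ri} on the minimizing Sard conjecture. With two objectives, we apply Sard's theorem in the plane of objective values instead of the decision space. Our counterexamples adapt constructions of Kaufman \cite{Ka} and Whitney \cite{Wh}.

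Section~\ref{S2} collects the tools. Section~\ref{S3} deals with the existence of multipliers, and Section~\ref{S4} with second-order conditions. Multiobjective problems are the subject of Section~\ref{S5}. The last section mentions two questions that remain open.

\section{Preliminaries}\label{S2}

All spaces are Euclidean. The words \emph{null} and \emph{almost every} refer to Lebesgue measure. We write $t_+=\max\{t,0\}$, $\nabla F$ for the Jacobian of $F$, and $A^*$ for the transpose of $A$. The normal cone to a convex set $D$ at $y$ is $N(y,D)$. For an integer $k\ge1$ and $\alpha\in[0,1]$, a map is of class $C^{k,\alpha}$ if it is $C^k$ and its derivatives of order $k$ are locally $\alpha$-H\"older.

For a locally Lipschitz function $F$, the Clarke subdifferential is denoted by $\partial_CF$. We use the following facts from \cite[Sections 2.1--2.3]{Cl83}. One has $0\in\partial_CF$ at a local minimizer, and
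\[
\partial_C(F_1+F_2)\subset\partial_CF_1+\partial_CF_2,\qquad \partial_C(F_+)\subset[0,1]\,\partial_CF .
\]
If $\gamma$ is finite and convex and $g$ is $C^1$, then $\partial_C(\gamma\circ g)(x)\subset\nabla g(x)^*\partial\gamma(g(x))$. Finally, if $0\notin\partial_CF(\ow)$, there are a unit vector $d$ and $\varepsilon>0$ such that
\begin{equation}\label{descent}
F(w+\tau d)\le F(w)-\varepsilon\tau\quad\text{for all $w$ near $\ow$ and all small }\tau\ge0 .
\end{equation}

\begin{definition}
A point $a$ is a \emph{regular point} of $\Phi:\R^N\to\R^N$ if $\Phi$ is differentiable at $a$ and $\nabla\Phi(a)$ is invertible.
\end{definition}

\begin{lemma}\label{area}
Let $\Phi:\R^N\to\R^N$ be locally Lipschitz.
\par{\rm(i)} If $E\subset\R^N$ is null, then for almost every $\omega$ the set $\Phi^{-1}(\omega)$ misses $E$ and consists of regular points.
\par{\rm(ii)} A regular point $a$ has a neighborhood in which the equation $\Phi(a')=\Phi(a)+\Delta$ is solvable for all small $\Delta$, and in which all solutions satisfy
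\[
a'=a+\nabla\Phi(a)^{-1}\Delta+o(\|\Delta\|).
\]
\end{lemma}

\begin{proof}
(i) By Rademacher's theorem, $\Phi$ is differentiable outside a null set. It maps null sets to null sets. By the area formula \cite[Section 3.3]{EG}, it also maps $\{\det\nabla\Phi=0\}$ to a null set.

(ii) Put $J=\nabla\Phi(a)$ and $R(\xi)=\xi-J^{-1}(\Phi(a+\xi)-\Phi(a))$. Then $R(\xi)=o(\|\xi\|)$, so $\|R(\xi)\|\le\|\xi\|/2$ on a ball around $0$. For $a'=a+\xi$, the equation reads $\xi=R(\xi)+J^{-1}\Delta$. Every solution in that ball satisfies $\|\xi\|\le2\|J^{-1}\Delta\|$, which gives the expansion. A solution exists by Brouwer's theorem, applied on the ball of radius $2\|J^{-1}\Delta\|$.
\end{proof}

The next three results are quoted from the literature.

\begin{theorem}[see \cite{Mo}]\label{moreira}
Let $F:\R^n\to\R^p$ be of class $C^{k,\alpha}$, and let $0\le r<\min\{n,p\}$ be an integer. Then $F(\{x\mid\rank\nabla F(x)\le r\})$ has zero Hausdorff measure of dimension $r+(n-r)/(k+\alpha)$.
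\end{theorem}

\begin{theorem}[see {\cite[Theorem 3.3]{DL}}]\label{relbd}
For a convex function $\theta:\R^N\to\R\cup\{+\infty\}$, the union of the relative boundaries of the sets $\partial\theta(y)$, $y\in\R^N$, is null.
\end{theorem}

\begin{theorem}[see {\cite[Chapter VI, Theorems 2 and 4]{St}}]\label{whitney}
Let $Z\subset\R^n$ be nonempty and compact.
\par{\rm(i)} Let $s=k+\alpha$ with $0<\alpha\le1$, and let $w:Z\to\R$ satisfy $|w(x)-w(x')|\le C\|x-x'\|^s$. Then $w$ has an extension of class $C^{k,\alpha}$ to $\R^n$ such that $|w(x+u)-w(x)|\le C'\|u\|^s$ for all $x\in Z$ and $u\in\R^n$. In particular, $\nabla w=0$ on $Z$.
\par{\rm(ii)} There is a function $\delta$, bounded above and below by positive multiples of $\dist(\cdot,Z)$, which is $C^\infty$ outside $Z$ and satisfies $\|\nabla^i\delta\|\le C_i\dist(\cdot,Z)^{1-i}$ there for all $i$.
\end{theorem}

\begin{remark}\label{meas}
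We shall often apply Fubini's theorem to exceptional sets of parameters. These sets are measurable for the following reason. Let $F(x,\omega)$ be continuous and let $\Gamma$ be a locally closed set of pairs $(x,\omega)$. For each $j\in\mathbb N$, consider the pairs $(x,\omega)\in\Gamma$ for which some $(x',\omega)\in\Gamma$ satisfies $\|x'-x\|<1/j$ and $F(x',\omega)<F(x,\omega)$. They form a $\sigma$-compact set. Hence local optimality is a Borel condition on $(x,\omega)$. So are local weak efficiency and the existence of multipliers. Each exceptional set below is therefore a projection of a Borel set, and such projections are Lebesgue measurable.
\end{remark}

\section{First-order necessary optimality conditions}\label{S3}

Let $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ be at least $C^1$. Let $K\subset\R^m$ be a closed convex set with nonempty interior. The cases $m=0$ and $p=0$ are allowed. For $v\in\R^n$ and $u=(b,c)\in\R^m\times\R^p$, consider the problem
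\begin{equation}\label{P}\tag{$\mathrm P_{v,u}$}
\min\{f_v(x):=f(x)-\langle v,x\rangle\mid g(x)-b\in K,\ h(x)=c\}.
\end{equation}
For $K=\R^m_-$, these are the canonical perturbations of the problem studied in \cite{AT}. With $G=(g,h)$ and $D=K\times\{0\}$, the feasible set is $X=\{x\mid G(x)-u\in D\}$, and the Lagrangian is
\[
\mathcal L(x,\lambda)=f_v(x)+\langle\lambda,G(x)-u\rangle .
\]

\begin{definition}
Let $\ox\in X$ and $\oy=G(\ox)-u$.
\par(i) A \emph{Lagrange multiplier} at $\ox$ is a vector $\lambda\in N(\oy,D)$ with $\nabla_x\mathcal L(\ox,\lambda)=0$. If one exists, $\ox$ is \emph{stationary}.
\par(ii) The \emph{MSCQ} holds at $\ox$ if $\dist(x,X)\le\kappa\dist(G(x)-u,D)$ for some $\kappa>0$ and all $x$ near $\ox$.
\par(iii) The constraints are \emph{nondegenerate} at $\ox$ if
\[
\ker\nabla G(\ox)^*\cap\spn N(\oy,D)=\{0\}.
\]
\end{definition}

For $K=\R^m_-$, nondegeneracy is the LICQ. In general it implies Robinson's condition $\ker\nabla G(\ox)^*\cap N(\oy,D)=\{0\}$. The latter implies the MSCQ, and it makes a local solution stationary \cite[Theorems 2.87 and 3.9]{BS}.

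Our only hypothesis on the equality constraints is the following:
\begin{equation}\label{H}\tag{H}
h\big(\{x\in\R^n\mid\rank\nabla h(x)\le p-2\}\big)\ \text{ is null in }\R^p .
\end{equation}
It places no restriction on the critical points of rank $p-1$, nor on $g$.

\begin{proposition}\label{whenH}
Condition \eqref{H} holds if $p\le1$, or if $h$ is of class $C^{k,\alpha}$ with $2(k+\alpha)\ge n-p+2$. In particular, it holds if $h$ is $C^{1,1}$ and $n\le p+2$.
\end{proposition}

\begin{proof}
For $p\le1$ the set in \eqref{H} is empty. For $n<p$ the whole range of $h$ is null. Otherwise, apply Theorem~\ref{moreira} with $r=p-2$.
\end{proof}

The first lemma is a local version of Clarke's calmness argument \cite{Cl76}.

\begin{lemma}\label{calm}
Let $S\subset\R^N$ be any set, and let $F,\psi:S\to\R$ be continuous. For almost every $t\in\R$, each local minimizer of $F$ on $\{w\in S\mid\psi(w)\le t\}$ is a local minimizer of $F+\kappa(\psi-t)_+$ on $S$ for some $\kappa\in\mathbb N$.
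\end{lemma}

\begin{proof}
For each open ball $B$ with rational center and radius, put
\[
V_B(t)=\inf\{F(w)\mid w\in S\cap B,\ \psi(w)\le t\}\in[-\infty,+\infty].
\]
These countably many functions are nonincreasing. Hence, for almost every $t$, each $V_B$ that is finite at $t$ is finite near $t$ and differentiable at $t$.

Fix such a $t$ and a local minimizer $\ow$. Choose $B\ni\ow$ with $V_B(t)=F(\ow)$, and take $\kappa>|V_B'(t)|$. Let $w\in S$ be close to $\ow$. If $\psi(w)\le t$, then $F(w)\ge F(\ow)$. If $\psi(w)>t$, then $\psi(w)$ is close to $t$, and
\[
F(w)\ge V_B(\psi(w))\ge F(\ow)-\kappa(\psi(w)-t).\qedhere
\]
\end{proof}

An optimal value is not monotone in the right-hand side of an equality. The second lemma gets around this for a single equality.

\begin{lemma}\label{side}
Let $F$ be Lipschitz and $\eta$ be continuous near $\ow\in\R^N$, both real-valued. Suppose that $\ow$ is a local minimizer of $F$ on $\{\eta=c\}$ and that $0\notin\partial_CF(\ow)$. Then $\ow$ is a local minimizer of $F$ on $\{\eta\le c\}$ or on $\{\eta\ge c\}$.
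\end{lemma}

\begin{proof}
Take $d$ and $\varepsilon$ as in \eqref{descent}, and let $\ell$ be a Lipschitz constant of $F$. For small $r>0$, consider the cylinder
\[
Z=\{\ow+a+\tau d\mid a\perp d,\ \|a\|\le\varepsilon r/(2\ell),\ |\tau|\le r\}
\]
and the set $\Omega=\{w\in Z\mid F(w)<F(\ow)\}$. On the face $\tau=r$ we have $F\le F(\ow)-\varepsilon r/2$, so this convex face lies in $\Omega$. By \eqref{descent}, each point of $\Omega$ is joined to the face by a segment in $\Omega$. Thus $\Omega$ is connected. By local minimality, $\eta-c$ does not vanish on $\Omega$, so it has constant sign there. This proves the lemma.
\end{proof}

\begin{proposition}\label{scalar}
Let $\phi,\psi,\eta$ be locally Lipschitz real functions on an open set $W\subset\R^N$. For almost every $(t,c)\in\R^2$, each local minimizer $\ow$ of $\phi$ on $\{\psi\le t,\ \eta=c\}$ satisfies
\begin{equation}\label{kkt}
0\in\partial_C\phi(\ow)+\beta\,\partial_C\psi(\ow)+\mu\,\partial_C\eta(\ow)
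\end{equation}
for some $\beta\ge0$ and $\mu\in\R$ with $\beta(\psi(\ow)-t)=0$. The analogous statement holds when either constraint is absent.
\end{proposition}

\begin{proof}
Put $F_{\kappa,t}=\phi+\kappa(\psi-t)_+$. We use Lemma~\ref{calm} twice. For each fixed $c$, apply it to $\phi$ and $\psi$ on $S=\{\eta=c\}$, which excludes a null set of $t$. For each fixed $t$, apply it to $F_{\kappa,t}$ and $\pm\eta$ on $S=W$, for all $\kappa\in\mathbb N$ and both signs, which excludes a null set of $c$. By Remark~\ref{meas} and Fubini's theorem, almost every $(t,c)$ survives both exclusions.

Fix such a pair and a local minimizer $\ow$. By the first exclusion, $\ow$ is a local minimizer of some $F_{\kappa,t}$ on $\{\eta=c\}$. If $0\in\partial_CF_{\kappa,t}(\ow)$, then \eqref{kkt} holds with $\mu=0$. Otherwise, Lemma~\ref{side} gives a sign $\epsilon$ such that $\ow$ is a local minimizer of $F_{\kappa,t}$ on $\{\epsilon\eta\le\epsilon c\}$. By the second exclusion, $\ow$ is an unconstrained local minimizer of $F_{\kappa,t}+\kappa'(\epsilon\eta-\epsilon c)_+$ for some $\kappa'$. This again gives \eqref{kkt}. If $\psi(\ow)<t$, then $F_{\kappa,t}=\phi$ near $\ow$, and we can take $\beta=0$. When a constraint is absent, the steps concerning it are omitted.
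\end{proof}

\begin{theorem}\label{mult}
Let $f,g,h$ be of class $C^1$ and assume \eqref{H}. For every $v$ and almost every $u$, all local solutions of \eqref{P} are stationary.
\end{theorem}

\begin{proof}
We may assume $n\ge p$, since otherwise almost all the problems are infeasible. Let $\Sigma$ be the set of triples $(x,b,c)$ such that $x$ is a nonstationary local solution and $\rank\nabla h(x)\ge p-1$. By \eqref{H}, it suffices to show that the projection of $\Sigma$ to the space of $(b,c)$ is null. By the Lindel\"of property, we may work near a given $(x_0,b_0,c_0)\in\Sigma$.

\emph{Reduction to one equality.} Let $p\ge1$. After reordering, $h=(\hat h,h_p)$, where $\nabla\hat h(x_0)$ has rank $p-1$. Write $c=(\hat c,c_p)$ accordingly. There is a $C^1$ diffeomorphism $\chi$ from a product $W\times W'$ of open sets onto a neighborhood $U$ of $x_0$ such that $\hat h(\chi(w,\hat c))=\hat c$. For $p=0$, let $\chi$ be the identity.

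\emph{Reduction to one inequality.} Put $y_0=g(x_0)-b_0$. If $y_0\in\Int K$ or $m=0$, the constraint involving $K$ is locally absent. Otherwise, choose $e$ with $y_0-e\in\Int K$, and put
\[
\gamma(y)=\inf\{t\in\R\mid y-te\in K\}.
\]
A supporting hyperplane to $K$ at $y_0$ shows that $\gamma>-\infty$. The function $\gamma$ is convex, it is finite on the open set $\Int K+\R e$, and $\gamma(y+te)=\gamma(y)+t$.

On the neighborhood $Y=e+\Int K$ of $y_0$, we have $y\in K$ if and only if $\gamma(y)\le0$. Indeed, if $\gamma(y)\le0$, then $y$ lies between the points $y-\gamma(y)e$ and $y-e$ of $K$. Since $\gamma\le0$ on $K$, we also have
\begin{equation}\label{normal}
\partial\gamma(y)\subset N(y,K)\quad\text{if }y\in Y\text{ and }\gamma(y)=0 .
\end{equation}
Shrink $U$ and choose a neighborhood $V$ of $b_0$ so that $g(U)-V\subset Y$.

\emph{Conclusion.} Fix $\hat c\in W'$ and $b_1\in V$. For $b=b_1+te\in V$ and $x=\chi(w,\hat c)$, the problem on $U$ becomes
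\[
\min\{f_v(x)\mid w\in W,\ \gamma(g(x)-b_1)\le t,\ h_p(x)=c_p\}.
\]
Apply Proposition~\ref{scalar}, the chain rule and \eqref{normal}, noting that $\partial\gamma(g(x)-b_1)=\partial\gamma(g(x)-b)$. For almost every $(t,c_p)$, each local solution $x\in U$ admits $\xi\in N(g(x)-b,K)$ and $\mu\in\R$ such that
\[
\nabla f_v(x)+\nabla g(x)^*\xi+\mu\nabla h_p(x)\ \perp\ \rge\nabla_w\chi(w,\hat c)=\ker\nabla\hat h(x).
\]
Hence $x$ is stationary. Thus the local exceptional set meets each plane of a parallel family in a null set, and it is null by Fubini's theorem. If a constraint is absent, the same argument applies without the corresponding parameter.
\end{proof}

The threshold in Proposition~\ref{whenH} is exact. The construction below follows the scheme of Kaufman \cite{Ka}.

\begin{theorem}\label{sharp}
Let $p\ge2$ and $2(k+\alpha)<n-p+2$. There is a map $h:\R^n\to\R^p$ of class $C^{k,\alpha}$ with the following property. For every $C^1$ function $f$ and almost every $(v,c)$, the problem $\min\{f_v(x)\mid h(x)=c\}$ has a unique solution, this solution is not stationary, and the MSCQ fails there.
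\end{theorem}

\begin{proof}
Put $s=k+\alpha$ and $N=n-p+2$. Since $2s<N$, there is an integer $M\ge2$ such that $\rho=M^{-2}/2$ and $\tau=M^{-N}$ satisfy $\tau<\rho^s$.

Divide $Q=[-\frac12,\frac12]^N$ into $M^{2N}$ equal cubic cells. Let $Q_j$ be the cube of side $\rho$ concentric with the $j$th cell, and let $S_j$ be the homothety of $Q$ onto $Q_j$. Choose smooth functions $\chi_j:\R^N\to[0,1]$, equal to $1$ near $Q_j$ and supported in the interior of the $j$th cell. Divide $[-\frac12,\frac12]^2$ into $M^{2N}$ squares of side $\tau$, with centers $a_j$. Define
\[
\eta_0=\sum_j\chi_ja_j,\qquad \eta_{l+1}=\tau\sum_j\eta_l\circ S_j^{-1},\qquad \eta=\sum_{l\ge0}\eta_l .
\]
The terms in the sum defining $\eta_{l+1}$ have disjoint supports. Hence $\|\nabla^i\eta_l\|_\infty\le C_i(\tau\rho^{-i})^l$. By interpolation between $i=k$ and $i=k+1$, the $C^{k,\alpha}$ norm of $\eta_l$ is $O((\tau\rho^{-s})^l)$. So $\eta:\R^N\to\R^2$ is of class $C^{k,\alpha}$.

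Call $S_{j_0}\circ\dots\circ S_{j_{l-1}}(Q)$ a cube of generation $l$. Let $Z$ be the Cantor set of points that lie in cubes of all generations. Suppose that $x$ lies in a cube of generation $l$ but in none of generation $l+1$. Then $\eta_0,\dots,\eta_{l-1}$ are constant on this cube, $\eta_l(x)\in[0,1]\tau^la_j$ for some $j$, and the later terms vanish at $x$. Thus $\eta(\R^N\setminus Z)$ is contained in a countable union of segments.

Near a point $x\in Z$ with address $(j_0,j_1,\dots)$, each $\eta_l$ is constant. Hence $\nabla\eta(x)=0$ and $\eta(x)=\sum_l\tau^la_{j_l}$. Almost every point of $[-\frac12,\frac12]^2$ has exactly one expansion of this form. So it has exactly one preimage under $\eta$, and $\nabla\eta$ vanishes there.

To cover the plane, enumerate $\mathbb Z^2$ as $\{z_i\}$. Take a smooth function $\chi$, equal to $1$ near $Q$ and supported in $2Q$, and put
\[
\tilde\eta(x)=\sum_i(\eta+\chi z_i)(x-3ie_1).
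\]
Almost every point of $\R^2$ has exactly one preimage under $\tilde\eta$, and $\nabla\tilde\eta$ vanishes there. Finally, let
\[
h(x)=\big(\tilde\eta(x_1,\dots,x_N),x_{N+1},\dots,x_n\big).
\]
For almost every $c$, the feasible set is a single point $\ox$, and $\nabla h(\ox)e_1=0$. The MSCQ fails along the line $\ox+\R e_1$. Stationarity would force $\langle\nabla f(\ox)-v,e_1\rangle=0$, which holds only for a null set of $v$.
\end{proof}

\section{Second-order necessary and sufficient optimality conditions}\label{S4}

From now on, $f,g,h$ are of class $C^{1,1}$ unless stated otherwise. As in \cite{AT}, a point $\ox\in X$ is an \emph{isolated local solution of order $2$} if $f_v(x)\ge f_v(\ox)+\beta\|x-\ox\|^2$ for some $\beta>0$ and all $x\in X$ near $\ox$.

For $\oy\in D$ and $\ol\in N(\oy,D)$, the curvature of $D$ is measured by the second subderivative of its indicator function \cite[Chapter 13]{RW}:
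\[
\sigma(w)=\liminf_{\substack{t\to0^+,\ w'\to w\\ \oy+tw'\in D}}\frac{-2\langle\ol,w'\rangle}{t}\in[0,+\infty].
\]
For polyhedral $D$, this function is $0$ on the tangent directions orthogonal to $\ol$ and $+\infty$ elsewhere. Let $\Pi$ be the metric projection onto $D$. The following link between $\sigma$ and $\Pi$ is known (cf.\ \cite[Chapter 13]{RW}); we prove it in the form that we need.

\begin{lemma}\label{curv}
Suppose that $\Pi$ is differentiable at $\oz=\oy+\ol$, with derivative $P$. Then $P$ is symmetric, $\sigma=+\infty$ outside $\rge P$, and
\[
\sigma(P\zeta)=\langle(I-P)\zeta,P\zeta\rangle\quad\text{for all }\zeta .
\]
Moreover, if $\zeta_t\to\zeta$ as $t\to0^+$ and $w_t=(\Pi(\oz+t\zeta_t)-\oy)/t$, then $-2\langle\ol,w_t\rangle/t\to\sigma(P\zeta)$.
\end{lemma}

\begin{proof}
The function $\frac12\dist^2(\cdot,D)$ has gradient $I-\Pi$, so it is twice differentiable at $\oz$. Hence $P$ is symmetric and, uniformly for bounded $\zeta$,
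\[
\dist^2(\oz+t\zeta,D)=\|\ol\|^2+2t\langle\ol,\zeta\rangle+t^2\langle(I-P)\zeta,\zeta\rangle+o(t^2).
\]
If $\oy+tw'\in D$, the left-hand side is at most $\|\ol+t(\zeta-w')\|^2$. Therefore
\[
-2\langle\ol,w'\rangle/t\ \ge\ 2\langle\zeta,w'\rangle-\langle P\zeta,\zeta\rangle-\|w'\|^2+o(1),
\]
with equality when $\oy+tw'=\Pi(\oz+t\zeta)$. It follows that
\[
\sigma(w)\ge2\langle\zeta,w\rangle-\langle P\zeta,\zeta\rangle-\|w\|^2\quad\text{for all }\zeta .
\]
If $w\notin\rge P$, this bound is arbitrarily large for suitable $\zeta\in\ker P$. If $w=P\zeta$, it equals $\langle(I-P)\zeta,P\zeta\rangle$, and it is attained in the limit along $w_t\to P\zeta$.
\end{proof}

We first describe the stationary points. Condition \eqref{H} is not needed for this.

\begin{theorem}\label{stat}
For almost every $(v,u)$, problem \eqref{P} has at most countably many stationary points, and each stationary point $\ox$ has the following properties.
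\par{\rm(i)} The constraints are nondegenerate at $\ox$. The multiplier $\ol$ is unique, and $\ol\in\ri N(G(\ox)-u,D)$.
\par{\rm(ii)} The maps $\nabla f$ and $\nabla G$ are differentiable at $\ox$.
\par{\rm(iii)} With
\[
\mathcal Q(d)=\langle\nabla^2_{xx}\mathcal L(\ox,\ol)d,d\rangle+\sigma(\nabla G(\ox)d),
\]
the following assertions are equivalent:
\begin{enumerate}[\quad\rm(a)]
\item $\ox$ is a local solution;
\item $\mathcal Q(d)\ge0$ for all $d$;
\item $\mathcal Q(d)>0$ for all $d\ne0$;
\item $\ox$ is an isolated local solution of order $2$.
\end{enumerate}
\par{\rm(iv)} If $\ox$ is a local solution, there is a closed ball $U$ around $\ox$ such that $\ox$ is the only minimizer of $f_v$ on $X\cap U$ and the following holds for all $(v',u')$ near $(v,u)$. Problem $(\mathrm P_{v',u'})$ has a stationary local solution in $U$, and all its stationary points $x'\in U$ and their multipliers $\lambda'$ satisfy
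\begin{equation}\label{sens}
(x',\lambda')=(\ox,\ol)+M\Delta+o(\|\Delta\|),\qquad\Delta=(v'-v,u'-u),
\end{equation}
where $M$ is a fixed linear map.
\end{theorem}

\begin{proof}
Define a locally Lipschitz map of $\R^n\times\R^{m+p}$ into itself by
\[
\Phi(x,z)=\big(\nabla f(x)+\nabla G(x)^*(z-\Pi(z)),\ G(x)-\Pi(z)\big).
\]
The solutions of $\Phi(x,z)=(v,u)$ correspond bijectively to the pairs $(x,\lambda)$ formed by a stationary point and a multiplier. The correspondence is given by $\lambda=z-\Pi(z)$ and $z=G(x)-u+\lambda$.

Let $E$ be the set of $(x,z)$ such that $\nabla f$ or $\nabla G$ is not differentiable at $x$, or $\Pi$ is not differentiable at $z$, or $z-\Pi(z)\notin\ri N(\Pi(z),D)$. This set is null. For the first two conditions, use Rademacher's theorem. For the last, apply Theorem~\ref{relbd} to the sum of $\frac12\|\cdot\|^2$ and the indicator function of $D$, whose subdifferential at $y\in D$ is $y+N(y,D)$.

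By Lemma~\ref{area}(i), for almost every $(v,u)$ the set $\Phi^{-1}(v,u)$ misses $E$ and consists of regular points. Fix such a parameter. The set $\Phi^{-1}(v,u)$ is then discrete, hence countable. Let $(\ox,\oz)$ belong to it. Assertion (ii) holds by the definition of $E$. Put
\[
\oy=\Pi(\oz),\quad\ol=\oz-\oy,\quad A=\nabla G(\ox),\quad P=\nabla\Pi(\oz),\quad H=\nabla^2_{xx}\mathcal L(\ox,\ol).
\]
The derivative $J=\nabla\Phi(\ox,\oz)$ is the invertible map
\[
J(d,\zeta)=\big(Hd+A^*(I-P)\zeta,\ Ad-P\zeta\big).
\]

(i) Since $J$ is onto, $\rge A+\rge P=\R^{m+p}$. Equivalently, $\ker A^*\cap\ker P=\{0\}$. The map $\Pi$ is constant on $\oy+N(\oy,D)$, and $\oz$ is a relative interior point of this set. Hence $\spn N(\oy,D)\subset\ker P$. This proves nondegeneracy, which implies that the multiplier is unique.

(iii) Let $x=\ox+td'$ be feasible, and put $w'=(G(x)-G(\ox))/t$. Then $\oy+tw'\in D$. As $t\to0^+$ and $d'\to d$, we have $w'\to Ad$. Since $\nabla_x\mathcal L(\ox,\ol)=0$, Taylor's formula for $\mathcal L(\cdot,\ol)$ gives
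\begin{equation}\label{taylor}
\frac{2\,(f_v(x)-f_v(\ox))}{t^2}=\langle Hd,d\rangle-\frac{2\langle\ol,w'\rangle}{t}+o(1).
\end{equation}

(a)$\Rightarrow$(b). By Lemma~\ref{curv}, we may assume that $Ad=P\zeta$ for some $\zeta$. Apply Lemma~\ref{area}(ii) with the increment $tJ(d,\zeta)$, whose second component is zero. We obtain points
\[
(x_t,z_t)=(\ox,\oz)+t(d,\zeta)+o(t)\quad\text{with}\quad G(x_t)-u=\Pi(z_t).
\]
The points $x_t$ are feasible. By the last assertion of Lemma~\ref{curv}, the right-hand side of \eqref{taylor} tends to $\mathcal Q(d)$ along them. Hence $\mathcal Q(d)\ge0$.

(b)$\Rightarrow$(c). Suppose that $\mathcal Q(d)=0$, and choose $\zeta$ with $Ad=P\zeta$. By (b), the pair $(d,\zeta)$ minimizes the quadratic form $\langle Hd,d\rangle+\langle(I-P)\zeta,P\zeta\rangle$ on the subspace $\{Ad=P\zeta\}$. So there is $\xi$ with
\[
Hd+A^*\xi=0,\qquad P(I-P)\zeta=P\xi .
\]
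The vector $\zeta'=\xi+P\zeta$ satisfies $P\zeta'=P\zeta$ and $(I-P)\zeta'=\xi$. Thus $J(d,\zeta')=0$, and $d=0$.

(c)$\Rightarrow$(d). If (d) fails, there are feasible points $x_k=\ox+t_kd_k$ with $t_k\to0^+$, $d_k\to d$, $\|d\|=1$ and $f_v(x_k)-f_v(\ox)\le t_k^2/k$. Then \eqref{taylor} and the definition of $\sigma$ give $\mathcal Q(d)\le0$.

The implication (d)$\Rightarrow$(a) is obvious.

(iv) Let $(v',u')\to(v,u)$, and let $x'\to\ox$ be stationary points with multipliers $\lambda'$. These multipliers are bounded. Otherwise, a cluster point of $\lambda'/\|\lambda'\|$ would be a unit vector in $\ker A^*\cap N(\oy,D)$. Every cluster point of $\lambda'$ is a multiplier at $\ox$, so $\lambda'\to\ol$.

Consequently, if $U$ and $\Delta$ are small enough, the points $(x',z')$ with $z'=G(x')-u'+\lambda'$ lie in the neighborhood provided by Lemma~\ref{area}(ii). That lemma and the differentiability of $\Pi$ at $\oz$ give \eqref{sens}.

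By (iii), we may take $U$ so small that $\ox$ is the only minimizer on $X\cap U$. By Lemma~\ref{area}(ii), the perturbed problems have feasible points tending to $\ox$. So their minimizers over $U$ exist, and any cluster point of these minimizers is feasible for \eqref{P} with value at most $f_v(\ox)$. The minimizers therefore tend to $\ox$ and are local solutions. They are stationary, because Robinson's condition persists near $(\ox,\oy)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $f,g,h$ be of class $C^{1,1}$ and assume \eqref{H}. This is the case if $p\le1$, if $n\le p+2$, or if $h$ is of class $C^{k,\alpha}$ with $2(k+\alpha)\ge n-p+2$. Then, for almost every $(v,u)$, every local solution $\ox$ of \eqref{P} has the following properties.
\par{\rm(i)} The constraints are nondegenerate at $\ox$. In particular, the MSCQ holds.
\par{\rm(ii)} There is exactly one multiplier $\ol$, and $\ol\in\ri N(G(\ox)-u,D)$.
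\par{\rm(iii)} The data are twice differentiable at $\ox$, and
\begin{equation}\label{sosc}
\langle\nabla^2_{xx}\mathcal L(\ox,\ol)d,d\rangle+\sigma(\nabla G(\ox)d)>0\quad\text{for all }d\ne0 .
\end{equation}
\par{\rm(iv)} The point $\ox$ is an isolated local solution of order $2$, and the expansion \eqref{sens} holds.
\par Conversely, every stationary point that satisfies \eqref{sosc} with $\ge$ in place of $>$ is a local solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{mult}, Remark~\ref{meas} and Fubini's theorem, all local solutions are stationary for almost every $(v,u)$. It remains to apply Theorem~\ref{stat}. The sufficient conditions for \eqref{H} are those of Proposition~\ref{whenH}.
\end{proof}

For $K=\R^m_-$, assertions (i) and (ii) are the LICQ and strict complementarity. Condition \eqref{sosc} then says that $\nabla^2_{xx}\mathcal L(\ox,\ol)$ is positive definite on the subspace orthogonal to the active gradients. These are the conclusions of \cite{SR}. By Theorem~\ref{sharp}, they hold for all $C^{1,1}$ data if and only if $p\le1$ or $n\le p+2$.

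\begin{remark}
In the remaining cases, a larger class of perturbations restores the theorem: for almost every $p\times n$ matrix $B$, the map $x\mapsto h(x)+Bx$ satisfies \eqref{H}. To see this, let $B_j$ denote the rows of $B$, and let $x$ be a critical point of this map with value $c$. For some $i$, the point $x$ is stationary for the problem of minimizing $h_i(x)+B_ix$ subject to $h_j(x)+B_jx=c_j$, $j\ne i$. Fix the other rows. By Theorem~\ref{stat}, for almost every $B_i$ and $(c_j)_{j\ne i}$ there are only countably many such points, hence only countably many possible values $c_i$. By Fubini's theorem, the set of critical values is null for almost every $B$.
\end{remark}

The next example shows that the limiting second-order subdifferential cannot take the place of the pointwise Hessian in Theorem~\ref{main}. Recall that $\partial^2f(x)(d)$ is the limiting subdifferential of $\langle d,\nabla f(\cdot)\rangle$ at $x$.

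\begin{example}
Choose a measurable set $S\subset\R$ such that both $S$ and its complement have positive measure in every interval, and such that $S\cap[k,k+1]$ has measure at least $3/4$ for all $k\in\mathbb Z$. Let $\omega=1$ on $S$ and $\omega=-1$ elsewhere, and let $f'(x)=\int_0^x\omega(t)\,dt$. Then $f$ is $C^{1,1}$, and $f_v$ attains its minimum on $\R$ for every $v$.

At every point, $\partial_Cf'(x)=[-1,1]$. Thus the compact set $\partial^2f(x)(d)$ has convex hull $[-|d|,|d|]$, and it contains both $d$ and $-d$. For every $v$, the necessary conditions of \cite[Theorem 3.5]{AT} therefore hold at all stationary points, and the sufficient condition of \cite[Theorem 4.1]{AT} holds at none. By Theorem~\ref{stat}, for almost every $v$ the number $f''(\ox)$ exists at each stationary point $\ox$, and its sign decides whether $\ox$ is a local solution.
\end{example}

Although \eqref{sosc} involves second derivatives at one point only, it is enough for the usual convergence rate of the method of multipliers.

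\begin{corollary}
Under the assumptions of Theorem~\ref{main}, the following holds for almost every $(v,u)$ and every local solution $\ox$. Let $U$ be as in Theorem~\ref{stat}{\rm(iv)}, and let $R>0$. Given $\rho>0$ and $\lambda$ with $\|\lambda-\ol\|\le R$, let $x^+$ be any minimizer over $U$ of
\[
f_v(x)+\frac\rho2\dist^2(G(x)-u+\lambda/\rho,D).
\]
Put $w=G(x^+)-u+\lambda/\rho$ and $\lambda^+=\rho(w-\Pi(w))$. There are constants $C$ and $\rho_0$, independent of $\lambda$, such that
\[
\|x^+-\ox\|+\|\lambda^+-\ol\|\le\frac C\rho\,\|\lambda-\ol\|\quad\text{for all }\rho\ge\rho_0 .
\]
\end{corollary}

\begin{proof}
Comparison with $\ox$ gives
\[
f_v(x^+)+\frac\rho2\dist^2(w,D)\le f_v(\ox)+\frac{\|\lambda\|^2}{2\rho}.
\]
Hence $\|\lambda^+\|/\rho=\dist(w,D)\to0$ and $x^+\to\ox$ as $\rho\to\infty$, uniformly in $\lambda$. For large $\rho$, the point $x^+$ is interior to $U$, so $\nabla_x\mathcal L(x^+,\lambda^+)=0$.

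Put $u'=u+(\lambda^+-\lambda)/\rho$. Then $u'\to u$ and $\Pi(w)=G(x^+)-u'$. Thus $x^+$ is stationary for $(\mathrm P_{v,u'})$ with multiplier $\lambda^+$. By \eqref{sens}, there is $\ell$ with
\[
\|x^+-\ox\|+\|\lambda^+-\ol\|\le\frac\ell\rho\big(\|\lambda^+-\ol\|+\|\lambda-\ol\|\big).
\]
For $\rho\ge2\ell$, the assertion follows with $C=2\ell$.
\end{proof}

\section{Optimality conditions in multiobjective optimization problems}\label{S5}

Let $\varphi_1,\dots,\varphi_q$ be real functions of class $C^{1,1}$. For $v=(v_1,\dots,v_q)\in(\R^n)^q$ and $b\in\R^m$, consider the problem
\begin{equation}\label{MP}\tag{$\mathrm{MP}_{v,b}$}
\mathrm{Min}_{\R^q_+}\big\{\big(\varphi_l(x)-\langle v_l,x\rangle\big)_{l=1}^q\ \big|\ g(x)\le b\big\}.
\end{equation}

\begin{definition}
A feasible point $\ox$ is a \emph{weak efficient solution} on a set $B\ni\ox$ if no feasible point of $B$ gives smaller values to all $q$ objectives. It is a \emph{local weak efficient solution} if this holds on some neighborhood of $\ox$. It is \emph{stationary} if
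\[
\sum_l\theta_l(\nabla\varphi_l(\ox)-v_l)+\sum_i\lambda_i\nabla g_i(\ox)=0
\]
for some $\theta\in\R^q_+\setminus\{0\}$ and $\lambda\in\R^m_+$ with $\lambda_i(g_i(\ox)-b_i)=0$ for all $i$.
\end{definition}

Under the MSCQ, local weak efficient solutions are stationary \cite[Proposition 5.3]{AT}. Such solutions usually form a continuum, so Theorem~\ref{main} does not apply to all of their scalarizations at once. With two objectives, a different argument is available.

\begin{proposition}\label{twostat}
Let $q=2$. For every $v$ and almost every $b$, all local weak efficient solutions of \eqref{MP} are stationary.
\end{proposition}

\begin{proof}
We may assume $v=0$. Write $\varphi=(\varphi_1,\varphi_2)$ and $\mathbf 1=(1,\dots,1)\in\R^m$. Let $\ox$ be a nonstationary local weak efficient solution. By Motzkin's theorem of the alternative, there is $d$ such that $\langle\nabla\varphi_l(\ox),d\rangle<-1$ for $l=1,2$, and $\langle\nabla g_i(\ox),d\rangle\le0$ for all active $i$.

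Since $g$ is $C^{1,1}$, we can find an open ball $B\ni\ox$ with rational center and radius and an integer $j\ge1$ with the following properties. The point $\ox$ is weak efficient on $B$, and for $0<r\le1/j$,
\begin{equation}\label{type}
\ox+rd\in B,\quad \varphi_l(\ox+rd)<\varphi_l(\ox)-r\ \ (l=1,2),\quad g(\ox+rd)\le b+jr^2\mathbf 1 .
\end{equation}

Fix $B$, $j$ and $b_0\in\R^m$. Let $T$ be the set of $t\in\R$ such that the problem with $b=b_0+t\mathbf 1$ has a point $x_t$ and a direction $d_t$ with these properties. There are countably many pairs $(B,j)$. So, by Remark~\ref{meas} and Fubini's theorem, it suffices to show that $T$ is null.

Put $y_t=\varphi(x_t)\in\R^2$. Let $t,t'\in T$ and $r>0$ satisfy $\|y_t-y_{t'}\|\le r\le1/j$. By \eqref{type}, both objectives are smaller at $x_t+rd_t\in B$ than at $x_{t'}$. Therefore $x_t+rd_t$ is infeasible for $b_0+t'\mathbf 1$, which forces $t'<t+jr^2$. By symmetry,
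\[
|t-t'|\le j\|y_t-y_{t'}\|^2\quad\text{whenever }\|y_t-y_{t'}\|\le1/j .
\]

Cover $\R^2$ by countably many sets of diameter at most $1/j$. Within each of them, $y_t\mapsto t$ is a well-defined function. It extends to the closure of its domain with the same estimate. By Theorem~\ref{whitney}(i), it extends further to a $C^{1,1}$ function on $\R^2$ for which the points $y_t$ are critical. By Theorem~\ref{moreira} with $n=2$, $r=0$ and $k+\alpha=2$, the critical values of such a function form a null set. Hence $T$ is null.
\end{proof}

\begin{theorem}\label{two}
Let $q=2$. For almost every $(v,b)$, the LICQ holds at every local weak efficient solution of \eqref{MP}.
\end{theorem}

\begin{proof}
By Fubini's theorem, we may fix $v_2-v_1$ and absorb it into $\varphi_2$. Thus both objectives have the same tilt, which we call $v$. By Proposition~\ref{twostat}, it suffices to prove the LICQ at stationary points.

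For $I\subset\{1,\dots,m\}$ and $j\notin I$, consider the locally Lipschitz map
\[
\Psi_{I,j}(x,\theta,\lambda)=\Big(\theta\nabla\varphi_1(x)+(1-\theta)\nabla\varphi_2(x)+\sum_{i\in I}\lambda_i\nabla g_i(x),\ \big(g_i(x)\big)_{i\in I\cup\{j\}}\Big)
\]
of $\R^{n+1+|I|}$ into itself. Almost every $(v,b)$ has the following two properties for all $I$ and $j$.

First, all solutions of
\begin{equation}\label{psi}
\Psi_{I,j}(x,\theta,\lambda)=\big(v,(b_i)_{i\in I\cup\{j\}}\big)
\end{equation}
are regular points, by Lemma~\ref{area}(i). At a regular point, the gradients $\nabla g_i(x)$, $i\in I\cup\{j\}$, are linearly independent.

Second, no solution of \eqref{psi} satisfies $g_k(x)=b_k$ with $k\notin I\cup\{j\}$. Indeed, $(\Psi_{I,j},g_k)$ is a locally Lipschitz map into a space of higher dimension, so its range is null.

Now let $\ox$ be stationary, and normalize the weights of the objectives so that they sum to one. By Carath\'eodory's theorem, we can choose the multiplier $\lambda$ with support in a set $I$ of active indices whose gradients are linearly independent. If $I$ is the whole active set, the LICQ holds. Otherwise, take an active $j\notin I$. Then $\ox$ gives a solution of \eqref{psi}. By the two properties, the active set is $I\cup\{j\}$ and its gradients are linearly independent.
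\end{proof}

Theorem~\ref{two} is exact in two respects. The next result with $q=2$ shows that $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha<1$. With $q\ge3$, it shows that the theorem fails for more objectives, even with $C^2$ data.

\begin{theorem}\label{three}
Let $q\ge2$ and $0<\alpha<1$. There are linear objectives $\varphi_1,\dots,\varphi_q$ on $\R^q$ and a function $g:\R^q\to\R$ of class $C^{q-1,\alpha}$ with the following property. For every $v$ near $0$ and every $b\in[0,1]$, problem \eqref{MP} has a weak efficient solution on $\R^q$ that is not stationary and violates the MSCQ.
\end{theorem}

\begin{proof}
Let $M\ge4$ be an integer, put $\rho=1/(4M)$, and define $s$ by $\rho^s=M^{-q}$. For large $M$ we have $q-1+\alpha<s<q$. For digits $d_l^i\in\{0,\dots,M-1\}$, where $1\le i\le q$ and $l\ge1$, put
\[
x_i=\sum_{l\ge1}d_l^i\rho^l,\qquad w(x)=\sum_{l\ge1}\Big(\sum_{i=1}^qd_l^iM^{i-1}\Big)M^{-ql}.
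\]
The points $x$ obtained in this way form a compact set $Z$, and $w(Z)=[0,1]$.

Suppose that the digits of $x,x'\in Z$ first differ at level $l$, and let $\Delta\in\mathbb Z^q\setminus\{0\}$ be their difference at that level. Then
\[
x_i'-x_i=\rho^l(\Delta_i+\epsilon_i)\quad\text{with }|\epsilon_i|<1/4 .
\]
So the digits are unique, and $\|x'-x\|$ is comparable to $\rho^l$. Since $|w(x')-w(x)|\le M^qM^{-ql}$, we get $|w(x')-w(x)|\le C\|x'-x\|^s$.

For $a=1,2$, let $\mathcal C_a=\{u\in\R^q\mid u_q\ge a\max_{i<q}|u_i|\}$. If $x'-x\in\mathcal C_1$, then $\Delta_q\ge|\Delta_i|$ for all $i<q$, and hence $\Delta_q\ge1$. In this case
\begin{equation}\label{mono}
w(x')-w(x)\ge\Big(M^{q-1}-\sum_{i<q}M^{i-1}-1\Big)M^{-ql}\ge c_0\|x'-x\|^s
\end{equation}
with a constant $c_0>0$.

Extend $w$ to $\R^q$ by Theorem~\ref{whitney}(i), take $\delta$ from Theorem~\ref{whitney}(ii), and put $g=w+\kappa\delta^s$ with $\kappa>0$. Outside $Z$, the derivatives of $\delta^s$ of order $i$ are $O(\dist(\cdot,Z)^{s-i})$. It follows that $g$ is of class $C^{q-1,s-q+1}$, and hence of class $C^{q-1,\alpha}$. On $Z$ we have $g=w$ and $\nabla g=0$. We claim that, for large $\kappa$,
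\begin{equation}\label{cone}
g(x+u)>g(x)\quad\text{for all }x\in Z\text{ and }u\in\mathcal C_2\setminus\{0\}.
\end{equation}

Fix a small $\varepsilon>0$. Suppose first that some $x'\in Z$ lies within $\varepsilon\|u\|$ of $x+u$. Then $x'-x\in\mathcal C_1$ and $\|x'-x\|\ge\|u\|/2$. By \eqref{mono},
\[
g(x+u)\ge w(x')-C'\varepsilon^s\|u\|^s\ge g(x)+(c_02^{-s}-C'\varepsilon^s)\|u\|^s>g(x).
\]
If there is no such $x'$, then $\delta(x+u)\ge c_1\varepsilon\|u\|$ with a constant $c_1>0$. Therefore
\[
g(x+u)\ge g(x)+(\kappa c_1^s\varepsilon^s-C')\|u\|^s .
\]
This proves \eqref{cone} for large $\kappa$.

Choose linearly independent vectors $a_1,\dots,a_q$ such that the nonzero points of the cone $\{u\mid\langle a_l,u\rangle\le0\text{ for all }l\}$ lie in $\Int\mathcal C_2$. Put $\varphi_l=\langle a_l,\cdot\rangle$. For small $v$, the vectors $a_l-v_l$ have the same two properties.

Given $b\in[0,1]$, take $\ox\in Z$ with $g(\ox)=b$. Any point that improves all the objectives lies in $\ox+(\mathcal C_2\setminus\{0\})$, so it is infeasible by \eqref{cone}. Thus $\ox$ is weak efficient. It is not stationary, because $\nabla g(\ox)=0$ and the vectors $a_l-v_l$ are linearly independent. By \cite[Proposition 5.3]{AT}, the MSCQ fails at $\ox$.
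\end{proof}

\begin{remark}
For $q=3$, the function $g$ above is $C^2$, and the MSCQ fails at some point of $\{g\le b\}$ for every $b\in[0,1]$. So the constraint qualifications in Theorems~\ref{main} and~\ref{two} hold at the solutions but, in contrast with the smooth theory, need not hold on the whole feasible set.
\end{remark}

\section{Concluding remarks}

For almost every canonical perturbation of a $C^{1,1}$ problem with at most one equality constraint, no constraint qualification has to be assumed, and one Hessian of the Lagrangian characterizes the local solutions. With more equalities, the same is true from the order of smoothness $(n-p+2)/2$ on, and not below it.

We leave two multiobjective questions open. We do not know whether Theorem~\ref{two} survives the addition of one $C^{1,1}$ equality constraint. Nor do we know the exact smoothness, as a function of $n$ and $q$, under which it holds for $q\ge3$ objectives.

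\end{document}
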